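# Exactly Optimal and Nearly Fair Real-Time Billing for Many Small Consumers: Tight Bounds for Aggregative Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In autonomous demand side management, total load billing minimizes the system cost but ignores when energy is used. Instantaneous load billing is fairer, but its equilibria are generally suboptimal. We determine how fair an exactly optimal, budget-balanced rule can be when each bill depends only on the consumer's own load and the aggregated load. The model has $N$ consumers with fixed energy requirements and bounded individual peaks, and $H$ slots whose costs are smooth and strongly convex on a positive operating range. We construct a real-time tariff, with one price per slot for everybody, whose Nash equilibria are exactly the cost-minimizing schedules. If no consumer's share of the energy exceeds $\epsilon$, its prices are within $O(H\epsilon\ln(1/\epsilon))$ of fair prices. This requires $H^2\epsilon\ln(1/\epsilon)$ to be small, or only $H\epsilon\ln(1/\epsilon)$ for polynomial prices with a common exponent and intercept. For equal shares and overlapping marginal cost ranges, we prove a matching lower bound for all aggregative rules. In that setting, with a common exponent and intercept, the best worst-case fairness index is $\Theta(\min\{1,H\ln N/N\})$ once $N$ exceeds a constant.

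## I. Introduction

In autonomous demand side management (DSM), the provider announces a billing rule and the consumers schedule their own loads. The rule should recover the generation cost and lead selfish consumers to a cheapest schedule. It should also charge each consumer according to the cost that he or she causes.

The two standard rules each miss one of these goals. Total load billing [2] divides the cost in proportion to daily energy. Its equilibria are optimal, but peak and off-peak users pay the same rate. Instantaneous load billing [1], [3] divides the cost slot by slot. It is fairer, but consumers exploit their influence on the prices, and optimality is lost.

Chen, Li, Louie and Vucetic [1] used the fact that an instantaneous load bill is *aggregative*: it depends only on the consumer's own load and the aggregated load. Their consensus and gossip algorithms rest on this property. They observed nearly optimal costs in simulations and left the analysis open.

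The conflict between optimality and fairness is studied in [3]–[5]. The benchmark there charges consumers in proportion to their externalities, which requires all the private feasible sets. A fairness index measures the distance to this benchmark. For instantaneous load billing, [5], [6] bound the price of anarchy under affine prices, and [7] proves asymptotic optimality under monomial prices.

Mechanism design gives exact optimality in special cases. Groves payments can be balanced for quadratic and other polynomial costs [8], [9], but the bills then depend on the other consumers' individual loads. For one good with elastic demand, Moulin [9] shows that efficiency and budget balance are compatible only if the cost is a polynomial of degree below $N$.

We ask how fair an exactly optimal rule can be if it keeps the aggregative structure of [1]. Under the assumptions of Section II (fixed energy requirements, bounded individual peaks, smooth strongly convex costs), the contributions are as follows.

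**(1)** For sufficiently small consumers, we construct a budget-balanced tariff whose price of anarchy is exactly one. Its prices are within $O(H\epsilon\ln(1/\epsilon))$ of any given smooth tariff that ranks slots strictly by marginal cost, in the sense of (5) below. This covers the costs of [1] with arbitrary real exponents $b_h\ge1$.

**(2)** If the marginal cost ranges of the slots overlap, every aggregative, budget-balanced and exactly optimal rule for $N\ge3$ equal shares deviates from such a tariff by $\Omega(\min\{1,H\ln N/N\})$. No continuity of the rule is assumed.

**(3)** In the setting of (2), these bounds determine the best fairness index up to a constant factor. This holds for all large $N$, uniformly in $H$, when the prices have a common exponent and intercept. For general costs it holds when $N/\ln N$ exceeds a constant times $H^2$.

Three ideas are borrowed. The smoothing of the load resembles convex clustering [10]. Lemma 4 is a maximum principle in the spirit of Lipschitz estimates under coarse Ricci curvature [11]. The first step of the lower bound is the Cauchy equation argument known from reallocation-proof division rules [12].

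**Notations:** $e_h$ is the $h$th unit vector, $\mathbf 1$ is the all-ones vector, and $\mathbf J$ denotes a Jacobian. The letter $K$ denotes constants that may change from line to line. Unless stated otherwise, constants depend only on the parameters $M,\underline L,\overline L,\Lambda$ introduced below. They never depend on $N$, $H$ or $\epsilon$.

Sections II and III describe the model and the game. Section IV constructs the tariff and Section V gives the lower bound. Section VI treats distributed operation, and Section VII concludes.

## II. System Model

### A. Energy Consumption Model

There are $N$ consumers and $H\ge2$ slots. As in [1], consumer $n$ needs a total energy $E_n>0$ and chooses a profile $q_n$ from

$$\mathcal Q_n=\Big\{q_n:\ \sum\nolimits_h q_n^h=E_n,\quad q_n^{h,\min}\le q_n^h\le q_n^{h,\max}\ \ \forall h\Big\}.\tag{1}$$

We also allow Minkowski sums of such sets, which covers the appliance-level model of [2]. Write $L=\sum_nq_n$ for the aggregated load and $E=\sum_nE_n$. The *share* of consumer $n$ is $w_n=E_n/E$.

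Loads are measured relative to the size of the system. Fix an operating range $I=[\underline L,\overline L]$ with $0<\underline L<\overline L$, and a constant $\Lambda\ge2\overline L$. A profile $q=(q_n)_{n=1}^N$ is *admissible* if

$$L\in I^H\qquad\text{and}\qquad 0\le q_n^h\le\Lambda w_n\quad\forall n,h.\tag{2}$$

The upper bound on $q_n^h$ holds if no consumer's peak-to-average ratio exceeds $\Lambda/\overline L$. An *instance* is a collection of nonempty sets $\mathcal Q_n$ whose feasible profiles are all admissible.

### B. Energy Cost Model

The system cost is $C(L)=\sum_hC_h(L_h)$, and $x_h=C_h'(L_h)$ is the marginal cost of slot $h$. Each $C_h$ is convex on $[0,\infty)$. On $I^+=[\underline L/2,2\overline L]$ it is three times continuously differentiable and, for some $M\ge1$,

$$C_h,\ C_h',\ C_h''\in[1/M,M],\qquad |C_h'''|\le M.\tag{3}$$

The model of [1] is

$$C_h(L_h)=L_h\,p_h(L_h),\qquad p_h(L_h)=a_hL_h^{b_h}+c_h,\tag{4}$$

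with $a_h>0$, $b_h\ge1$ and $c_h\ge0$. It satisfies (3) uniformly when the parameters lie in compact sets. By the *common-exponent case* we mean (4) with $b_h=b$ and $c_h=c$ for all $h$. The simulations in [1] use prices of this type.

### C. Billing Rules

A billing rule assigns bills $\mathcal B_n(q)$ to admissible profiles. It may use the cost functions and $E_1,\dots,E_N$, but not the private bounds in (1).

- It is *budget-balanced* if $\sum_n\mathcal B_n(q)=C(L)$ at every admissible profile.
- It is *aggregative* if, for given $E_1,\dots,E_N$, it has the form $\mathcal B_n=\Phi_n(q_n,L)$.
- It is a *tariff* if $\mathcal B_n=\pi(L)\cdot q_n$ for a common price vector $\pi(L)$.

Total load billing is the tariff $\pi=(C/E)\mathbf 1$. Instantaneous load billing is the tariff $\pi_h=p_h(L_h)$.

A *regular target* is a continuously differentiable tariff $\pi^\circ$ on $(I^+)^H$ with three properties. First, $\pi^\circ(L)\cdot L=C(L)$. Second, $\|\pi^\circ\|_\infty$ and the absolute row and column sums of $\mathbf J\pi^\circ$ are at most $M$. Third,

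$$x_h\ge x_k\ \Longrightarrow\ \pi_h^\circ(L)-\pi_k^\circ(L)\ge(x_h-x_k)/M.\tag{5}$$

We enlarge $M$ when needed, independently of $N$ and $H$. In the common-exponent case, instantaneous load billing is regular because $p_h-p_k=(x_h-x_k)/(b+1)$. For all costs satisfying (3), the tariff

$$\pi^*(L)=\theta(L)\,x,\qquad\theta(L)=\frac{C(L)}{x\cdot L}\tag{6}$$

is regular. Indeed, $C$ and $x\cdot L$ are of order $H$ and have bounded partial derivatives. Hence $\theta$ lies between positive constants and $|\partial_k\theta|\le K/H$. If $b_h=b$ and $c_h=0$, then $\pi^*$ coincides with instantaneous load billing.

## III. Game Formulation and Analysis

### A. Efficiency

Each consumer minimizes $\mathcal B_n$ over $\mathcal Q_n$, taking into account the effect of $q_n$ on the prices. A feasible profile is *optimal* if it minimizes $C$. A rule is *efficient* on a class of instances if, in each of them, the Nash equilibria (NE) are exactly the optimal profiles.

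A *transfer* from slot $h$ to slot $k$ moves one consumer's profile along $e_k-e_h$. To obtain efficiency it suffices to control the sign of the gain from transfers.

**Lemma 1.** *Suppose that, in an instance, each $\mathcal B_n$ is continuous in $q_n$. Suppose also that it strictly decreases along every feasible transfer of consumer $n$ from $h$ to $k$ throughout which $x_h>x_k$. Then each consumer's unique best response is the minimizer of $C$ over $\mathcal Q_n$, and the NE are exactly the optimal profiles.*

*Proof:* See Appendix A.

### B. Fairness

The externality $X_n$ of consumer $n$ is the optimal cost of the instance minus the optimal cost without consumer $n$. Following [4], [5], set

$$\mathcal F(q)=\sum_n\left|\frac{\mathcal B_n(q)}{C(L)}-\frac{X_n}{\sum_mX_m}\right|.$$

The *fairness index* of a budget-balanced rule in an instance is the supremum of $\mathcal F$ over the NE. Smaller values are fairer. We also measure the deviation from a target by

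$$D(q;\pi^\circ)=\frac1{C(L)}\sum_n\big|\mathcal B_n(q)-\pi^\circ(L)\cdot q_n\big|.$$

**Lemma 2.** *If all shares are at most $\epsilon$, and $\epsilon$ is below a constant, then $|\mathcal F(q)-D(q;\pi^*)|\le K\epsilon$ at every optimal profile $q$.*

*Proof:* See Appendix B.

## IV. An Efficient Real-Time Tariff

Under a differentiable budget-balanced tariff, the derivative of $\mathcal B_n$ along $d=e_h-e_k$ is

$$w_n(x_h-x_k)+(1-w_n)(\pi_h-\pi_k)+(q_n-w_nL)\cdot\mathbf J\pi\,d.$$

The last term comes from the consumer's influence on the prices and can have either sign. We make it vanish near $x_h=x_k$ by giving the two slots one price. Farther away, we let the price gap open exponentially, at a rate of order $1/\epsilon$, so that the first two terms dominate the third. The difficulty is to do this for all pairs of slots at once.

We rank the slots by an index $\xi_h$. For general costs, take $\xi_h=C_h'$ and $\beta=1$. In the common-exponent case, take $\xi_h(v)=a_h^{1/b}v$ and $\beta=0$, so that $C_h'=(b+1)\xi_h^b+c$. After enlarging $M$, both choices satisfy $|\xi_h|\le M$, $\xi_h'\in[1/M,M]$ and $|\xi_h''|\le\beta M$ on $I^+$. They also satisfy

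$$\xi_h(v)\ge\xi_k(v')\ \Longrightarrow\ C_h'(v)-C_k'(v')\ge\big(\xi_h(v)-\xi_k(v')\big)/M.\tag{7}$$

In particular, the index and the marginal cost order the slots in the same way.

Given a bound $\epsilon$ on the shares, put

$$\sigma=(1+4M^6\Lambda)\,\epsilon,\qquad\tau=\sigma\ln(1/\sigma).$$

Define a monotone set-valued function by

$$\phi(0)=[-\tau,\tau],\qquad\phi(g)=\operatorname{sgn}(g)\Big[\tau+\sigma\ln\big(1+|g|/\sigma^3\big)\Big]\quad(g\ne0).$$

The *smoothed load* $V=V(L)\in(I^+)^H$ is the solution of

$$L_h=V_h+\kappa_h\sum_{k\ne h}\kappa_kf_{hk},\qquad f_{hk}=-f_{kh}\in\phi(y_h-y_k),\tag{8}$$

where $y_h=\xi_h(V_h)$ and $\kappa_h=1/\xi_h'(V_h)$. Thus a small fictitious amount of energy is moved from dearer slots to cheaper ones. The tariff evaluates the target at $V$ and adds a uniform balancing charge:

$$\pi(L)=\pi^\circ(V)+\frac{C(L)-\pi^\circ(V)\cdot L}{\mathbf 1\cdot L}\,\mathbf 1.\tag{9}$$

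We assume that

$$0<\epsilon\le1/2\qquad\text{and}\qquad(1+\beta H)\,H\epsilon\ln(1/\epsilon)\le\gamma_0,\tag{10}$$

where $\gamma_0>0$ is a sufficiently small constant.

**Lemma 3.** *Under (10), system (8) determines a unique $V(L)$ for each $L\in I^H$. The map $V$ is Lipschitz, and $\|V(L)-L\|_\infty\le6M^2H\tau$.*

*Proof:* See Appendix C.

**Proposition 1.** *Assume (3) and (10), and let $\pi^\circ$ be a regular target. Then the tariff (9) is budget-balanced, and it is efficient on all instances whose shares are at most $\epsilon$. Moreover, for every $L\in I^H$,*

$$\|\pi(L)-\pi^\circ(L)\|_\infty\le KH\epsilon\ln(1/\epsilon).\tag{11}$$

*Proof:* See Appendix D.

**Remark 1.** The prices are computed from the aggregated load alone. In the common-exponent case the $\kappa_h$ are constants, and (8) is the optimality condition for minimizing the strongly convex function

$$\sum_h\Big(\frac{\kappa_hy_h^2}{2}-L_hy_h\Big)+\sum_{h<k}\kappa_h\kappa_k\int_0^{y_h-y_k}\phi(g)\,dg.$$

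This problem has $H$ variables, whatever the number of consumers. □

**Remark 2.** Some ordering condition on the target is necessary. Suppose that $x_h>x_k$ but $\pi_h^\circ<\pi_k^\circ$ at an interior load $L$. Fix all consumers but one at $L/N$, and let that consumer choose on the segment from $L/N$ to $(L+\underline L(e_h-e_k))/N$.

An efficient rule, aggregative or not, cannot charge less at the second endpoint. The target charges less there by $\underline L(\pi_k^\circ-\pi_h^\circ)/N+O(N^{-2})$. The error per unit of energy therefore does not vanish as $N\to\infty$. This is why $\pi^*$ replaces instantaneous load billing as the target when the exponents differ. □

## V. A Lower Bound for All Aggregative Rules

We say that the slots *overlap* if the ranges $C_h'(I)$ contain a common interval $[x^0,x^0+\eta_0]$ with $\eta_0>0$. Identical slots always overlap. In this section constants may also depend on $\eta_0$.

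**Proposition 2.** *Assume (3), let the slots overlap, and let $\pi^\circ$ be a regular target. Let $N\ge3$. Consider any aggregative, budget-balanced rule that is efficient on the instances with shares $1/N$. Then some admissible profile with these shares satisfies*

$$D(q;\pi^\circ)\ge\gamma\min\{1,\ H\ln N/N\},$$

*where $\gamma>0$ is a constant.*

*Proof:* See Appendix E.

For each rule as in Proposition 2, take its worst fairness index over the instances with shares $1/N$. Let $\mathcal F^*(N,H)$ be the infimum of this quantity over all such rules.

**Proposition 3.** *Assume (3), let the slots overlap, and let $N$ exceed a sufficiently large constant. In the common-exponent case, for every $H\ge2$,*

$$\mathcal F^*(N,H)=\Theta\Big(\min\Big\{1,\ \frac{H\ln N}{N}\Big\}\Big).$$

*For general costs, the same holds whenever $(1+H)H\ln N/N\le\gamma_0$. In both cases a tariff attains this order.*

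*Proof:* The profile in Proposition 2 is the NE of the instance in which it is the only feasible profile. Taking $\pi^\circ=\pi^*$ and using Lemma 2 gives

$$\mathcal F^*\ge\gamma\min\{1,H\ln N/N\}-K/N.$$

For large $N$, the second term is at most half of the first.

If (10) holds with $\epsilon=1/N$, apply Proposition 1 to $\pi^*$. Since $E/C\le M\overline L$, (11) gives $D\le KH\ln N/N$, and Lemma 2 gives the upper bound. If $\beta=0$ and (10) fails, then $H\ln N/N>\gamma_0$. In that case total load billing suffices, because it is efficient and has $\mathcal F\le2$. ∎

**Remark 3.** The lower bound does depend on the aggregative structure. For $b_h=1$ and $c_h=c$, put $Q_n=\sum_ha_h(q_n^h)^2$ and consider the classical balanced Groves bills [8], [9]

$$\mathcal B_n=p\cdot q_n-\frac{Q_n}{2}+\frac1{2(N-1)}\sum_{m\ne n}Q_m.$$

Their gradient in $q_n$ is $(x+c\mathbf 1)/2$, so they are efficient. With equal shares they have $D(q;p)=O(1/N)$. They are nonlinear, however, and use the other consumers' individual loads. □

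## VI. Distributed Operation

By Appendix D and Lemma 1, best responses under (9) coincide with those under total load billing. The following procedure, a cyclic version of the one in [2], is therefore a selfish best-response process for the new tariff.

**Algorithm 1: Cyclic Best Responses**

1. Start from any feasible profile.
2. For $n=1,\dots,N$ in turn, consumer $n$ reads $L$. He or she replaces $q_n$ by the minimizer of $C(L-q_n+q')$ over $q'\in\mathcal Q_n$, and $L$ is updated.
3. Repeat Step 2.

**Proposition 4.** *Under the assumptions of Proposition 1, the following hold in every instance with shares at most $\epsilon$.*

1. *Every limit point of Algorithm 1 is an NE, and the aggregated load converges to the unique optimal load.*
2. *At an NE, no coalition of total share at most $\epsilon$ can lower the sum of its bills.*
3. *If all $C_h$ are equal, every NE minimizes the peak load among feasible profiles.*

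*Proof:* See Appendix F.

## VII. Conclusions

For sufficiently small consumers, an aggregative tariff can be exactly optimal, exactly budget-balanced and nearly fair. Under the hypotheses of Proposition 3, the unavoidable loss of fairness is of order $\min\{1,H\ln N/N\}$. With a common exponent and intercept, it can be made to vanish precisely when $H\ln N/N\to0$.

The constants have not been optimized, and the upper bound is not informative for a population as small as the 50 consumers simulated in [1]. The analysis relies on fixed energy requirements and on consumers who care only about their bills. Convergence is proved here for best responses only. The behavior of the gradient-based algorithms of [1] under the nonsmooth tariff (9) remains open.

## Appendix

### A. Proof of Lemma 1

We use the following exchange property, valid for every vector $v$.

**(E)** If $q_n$ does not minimize $v\cdot q_n$ over $\mathcal Q_n$, then a small transfer from some slot $h$ to some slot $k$ with $v_h>v_k$ is feasible.

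For a set (1), suppose that no such transfer exists. Then there is a number $\lambda$ with $v_h\le\lambda$ whenever $q_n^h>q_n^{h,\min}$, and $v_h\ge\lambda$ whenever $q_n^h<q_n^{h,\max}$. Hence

$$v\cdot(q'-q_n)=(v-\lambda\mathbf 1)\cdot(q'-q_n)\ge0\qquad\forall q'\in\mathcal Q_n.$$

In a Minkowski sum, a nonminimizing point has a nonminimizing summand, whose transfer is feasible for the sum. This proves (E).

Fix the other consumers' profiles. A best response exists by continuity and compactness. By the hypothesis, it admits no feasible transfer with $x_h>x_k$. By (E), it minimizes $x\cdot q'$ over $q'\in\mathcal Q_n$, where $x$ is the marginal cost at that response. This is the first-order condition for minimizing the strictly convex function $C$ over $\mathcal Q_n$.

Thus $q$ is an NE if and only if every $q_n$ minimizes $x\cdot q'$ over $\mathcal Q_n$. This is also the necessary and sufficient condition for $q$ to be optimal. ∎

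### B. Proof of Lemma 2

At an optimal profile, each $q_m$ minimizes $x\cdot q'$ over $\mathcal Q_m$. Every load $L'$ that is feasible without consumer $n$ therefore satisfies

$$C(L')\ge C(L)+x\cdot(L'-L)\ge C(L)-x\cdot q_n.$$

So $X_n\le x\cdot q_n$.

If $\Lambda\epsilon\le\underline L/2$, then $L-q_n\in(I^+)^H$, and

$$X_n\ge C(L)-C(L-q_n)\ge x\cdot q_n-\tfrac M2\|q_n\|_2^2\ge\big(1-\tfrac12M^2\Lambda\epsilon\big)\,x\cdot q_n.$$

For small $\epsilon$, the ratio $X_n/\sum_mX_m$ is thus within a factor $1\pm K\epsilon$ of

$$\frac{x\cdot q_n}{x\cdot L}=\frac{\pi^*(L)\cdot q_n}{C(L)}.$$

These numbers sum to one, and the lemma follows from the triangle inequality. ∎

### C. Proof of Lemma 3

By (10), the quantities $\sigma$, $H\tau$ and $\beta H^2\tau$ are at most $K\gamma_0$. We may therefore assume that they are below any prescribed constant.

*Step 1: Regularization.* For $\alpha>0$, let $\phi_\alpha$ be the odd, increasing, continuously differentiable function with

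$$\phi_\alpha(g)=\sigma\ln(1+g/\sigma^3)+\alpha\ln(1+e^{\tau/\alpha}g),\qquad g\ge0.$$

The second term equals $\tau+\alpha\ln(e^{-\tau/\alpha}+g)$. Hence $\phi_\alpha\to\phi$ locally uniformly away from zero as $\alpha\to0$. Also, $\limsup|\phi_\alpha(g_\alpha)|\le\tau$ whenever $g_\alpha\to0$.

Only arguments $|g|\le2M$ occur. On this range, $|\phi|\le5\tau$ for small $\sigma$, and $|\phi_\alpha|\le6\tau$ for small $\alpha$.

*Step 2: Existence.* Replace $\phi$ by $\phi_\alpha$ in (8), and write $S_h=\sum_{k\ne h}\kappa_kf_{hk}$. Then

$$|\kappa_hS_h|\le6M^2H\tau<\underline L/2.\tag{12}$$

The continuous map $V\mapsto(L_h-\kappa_hS_h)_h$ therefore sends $(I^+)^H$ into its interior. By Brouwer's theorem it has a fixed point $V^\alpha$. By Step 1, every limit point of $(V^\alpha,f^\alpha)$ as $\alpha\to0$ solves (8). The bound on $\|V-L\|_\infty$ is (12).

*Step 3: Uniqueness.* Take solutions for two loads $L$ and $\tilde L$, both with $\phi$ or both with $\phi_\alpha$. Put $\delta=y-\tilde y$. Antisymmetry of $f$ gives

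$$(L-\tilde L)\cdot\delta=(V-\tilde V)\cdot\delta+\sum_{h<k}\big(\kappa_h\kappa_kf_{hk}-\tilde\kappa_h\tilde\kappa_k\tilde f_{hk}\big)(\delta_h-\delta_k).$$

The first term is at least $\|\delta\|_2^2/M$. By monotonicity, $(f_{hk}-\tilde f_{hk})(\delta_h-\delta_k)\ge0$. Moreover, $|\tilde f_{hk}|\le6\tau$ and $|\kappa_h\kappa_k-\tilde\kappa_h\tilde\kappa_k|\le K(|\delta_h|+|\delta_k|)$. Therefore

$$(L-\tilde L)\cdot\delta\ge(1/M-KH\tau)\|\delta\|_2^2\ge\|\delta\|_2^2/(2M).$$

This proves uniqueness and Lipschitz continuity of both $V$ and $V^\alpha$. With Step 2, it also shows that $V^\alpha(L)\to V(L)$ for each $L$. ∎

### D. Proof of Proposition 1

Budget balance is immediate from (9). By Lemma 3, $\|\pi^\circ(V)-\pi^\circ(L)\|_\infty\le6M^3H\tau$. The balancing charge equals $(\pi^\circ(L)-\pi^\circ(V))\cdot L/E$, so it obeys the same bound. This proves (11).

Efficiency rests on the following estimate, whose constants do not depend on $H$.

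**Lemma 4.** *Let $\kappa_h\ge1/M$. For $h\ne k$, let $\rho_{hk}=\rho_{kh}>0$ satisfy the triangle inequality. Define the symmetric matrix $G$ by*

$$(Gu)_h=\kappa_h\Big[u_h+\sum_{k\ne h}\kappa_k\frac{u_h-u_k}{\rho_{hk}}\Big].$$

*Then $\|u\|_\infty\le M\|Gu\|_\infty$, and $|u_h-u_k|\le M^2\rho_{hk}\|Gu\|_\infty$ for all $h\ne k$.*

*Proof:* At a largest coordinate of $u$, we have $\kappa_hu_h\le(Gu)_h$. Applying this to $u$ and $-u$ proves the first claim.

Let $\lambda=\max_{h\ne k}(u_h-u_k)/\rho_{hk}\ge0$ be attained at $(h,k)$. For $j\ne h,k$, put

$$T_j=\frac{u_h-u_j}{\rho_{hj}}-\frac{u_k-u_j}{\rho_{kj}}.$$

Suppose that $\rho_{hj}\le\rho_{kj}$. Since $u_h-u_j\ge-\lambda\rho_{hj}$,

$$T_j=\frac{u_h-u_k}{\rho_{kj}}+(u_h-u_j)\Big(\frac1{\rho_{hj}}-\frac1{\rho_{kj}}\Big)\ge\lambda\,\frac{\rho_{hk}+\rho_{hj}-\rho_{kj}}{\rho_{kj}}\ge0.$$

Replacing $(u,h,k)$ by $(-u,k,h)$ leaves $T_j$ unchanged and covers the other case. Consequently,

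$$2M\|Gu\|_\infty\ge\frac{(Gu)_h}{\kappa_h}-\frac{(Gu)_k}{\kappa_k}=(u_h-u_k)+(\kappa_h+\kappa_k)\lambda+\sum_{j\ne h,k}\kappa_jT_j\ge\frac{2\lambda}M.$$

This is the second claim. ∎

In Steps 1–4 we use $\phi_\alpha$ and the corresponding tariff, omitting the superscript $\alpha$. The symbol $o(1)$ refers to $\alpha\to0$ with all other parameters fixed, uniformly over admissible profiles.

*Step 1: The weights $\rho_{hk}$.* For $g\ge0$, let

$$\rho(g)=\frac1{\phi_\alpha'(g)}=\Big(\frac\sigma{\sigma^3+g}+\frac\alpha{e^{-\tau/\alpha}+g}\Big)^{-1}.$$

The function $\rho$ is increasing and $\rho(g)/g$ is decreasing, so $\rho$ is subadditive. Hence the numbers $\rho_{hk}=\rho(|y_h-y_k|)$ satisfy the triangle inequality. For small $\alpha$ we also have

$$\rho(g)\le\sigma^2+g/\sigma,\qquad\rho(\alpha^2)\le2\alpha,\qquad\phi_\alpha(\alpha^2)\ge\tau/2.\tag{13}$$

*Step 2: A gap in $y$ forces a gap in marginal cost.* We claim that

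$$y_h-y_k\ge\alpha^2\ \Longrightarrow\ x_h-x_k\ge\tau/(2M^2).\tag{14}$$

By monotonicity of $\phi_\alpha$ and (13),

$$S_h-S_k=(\kappa_h+\kappa_k)f_{hk}+\sum_{j\ne h,k}\kappa_j(f_{hj}-f_{kj})\ge\tau/M.$$

Taylor's formula at $V_j$, together with (12), gives $|\xi_j(L_j)-y_j-S_j|\le K\beta H^2\tau^2$ for every $j$. Thus

$$\xi_h(L_h)-\xi_k(L_k)\ge\tau/M-K\beta H^2\tau^2\ge\tau/(2M).$$

Now (7) yields (14).

*Step 3: A consumer's influence on the prices.* Regard the right side of (8) as a function of $y$, and note that $dV_h/dy_h=\kappa_h$. Its Jacobian is $G+R$, where

$$R_{hh}=\dot\kappa_hS_h,\qquad R_{hk}=\kappa_h\dot\kappa_kf_{hk}\quad(k\ne h),\qquad\dot\kappa_h=d\kappa_h/dy_h.$$

The absolute column sums of $R$ are at most $KH\tau\le1/(2M)$. Lemma 4 then gives $\|R^Tu\|_\infty\le\frac12\|Gu\|_\infty$, and so

$$\|Gu\|_\infty\le2\|(G+R^T)u\|_\infty\qquad\forall u.\tag{15}$$

In particular, $G+R$ is invertible. By the inverse function theorem and uniqueness, $y$ is a continuously differentiable function of $L$, with Jacobian $(G+R)^{-1}$.

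By (9), the bill is $\mathcal B_n=w_nC(L)+\pi^\circ(V)\cdot(q_n-w_nL)$. Define

$$r=\operatorname{diag}(\kappa)\,\mathbf J\pi^\circ(V)^T(q_n-w_nL),\qquad u=(G+R^T)^{-1}r.$$

The derivative of $\mathcal B_n$ when $q_n$ moves along $d=e_h-e_k$ is

$$\partial_d\mathcal B_n=w_n(x_h-x_k)+(1-w_n)\big(\pi_h^\circ(V)-\pi_k^\circ(V)\big)+u_h-u_k.\tag{16}$$

By (2), $\|q_n-w_nL\|_\infty\le\Lambda w_n$, so $\|r\|_\infty\le M^2\Lambda w_n$. Lemma 4 and (15) give

$$|u_h-u_k|\le2M^4\Lambda w_n\rho_{hk}.\tag{17}$$

*Step 4: The sign of the incentive.* Suppose that $x_h\ge x_k$, and put $g=y_h-y_k$. Applying (14) with $h$ and $k$ exchanged shows that $g>-\alpha^2$.

First let $|g|<\alpha^2$. By (5) and (7), $\pi_h^\circ(V)=\pi_k^\circ(V)$ whenever $y_h=y_k$. By compactness, the second term of (16) is $o(1)$. By (13) and (17), so is $u_h-u_k$.

Now let $g\ge\alpha^2$. By (5), (7) and $w_n\le1/2$, the second term of (16) is at least $g/(2M^2)$. By (13) and (17),

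$$|u_h-u_k|\le2M^4\Lambda w_n\sigma^2+\frac{2M^4\Lambda w_n}{\sigma}\,g\le\frac{w_n\tau}{4M^2}+\frac g{2M^2}.$$

Here we used that $\sigma$ is small and that $\sigma\ge4M^6\Lambda w_n$. By (14), the first term on the right is at most $w_n(x_h-x_k)/2$.

In both cases,

$$x_h\ge x_k\ \Longrightarrow\ \partial_d\mathcal B_n\ge\tfrac12w_n(x_h-x_k)-o(1).\tag{18}$$

*Step 5: Passage to the limit.* Consider a feasible transfer of consumer $n$ from $h$ to $k$ along which $x_h\ge x_k$. Integrate (18) along it, and let $\alpha\to0$, using $V^\alpha\to V$ at its two endpoints. For the tariff (9) we obtain

$$\mathcal B_n(\text{before})-\mathcal B_n(\text{after})\ge\tfrac12w_n\big[C(\text{before})-C(\text{after})\big].$$

The right side is positive if $x_h>x_k$ throughout. The bills are continuous by Lemma 3, so Lemma 1 proves efficiency. ∎

### E. Proof of Proposition 2

Put $\mu=\underline L$ and

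$$\eta=\min\Big\{\frac{\eta_0}H,\ \frac{\mu\ln N}{2M^2N}\Big\}.$$

Choose $\hat L\in I^H$ with marginal costs $\hat x_h=x^0+h\eta$. Fix $E=\mathbf 1\cdot\hat L$ and $E_n=E/N$. All loads below have total $E$.

Let $\mathcal Z=\{z:\mathbf 1\cdot z=0,\ \|z\|_\infty\le\mu\}$. If $L\in I^H$ and $z_1,\dots,z_N\in\mathcal Z$ sum to zero, then the vectors $(L+z_m)/N$ form an admissible profile with load $L$.

*Step 1: The averaged rule is linear.* Define

$$\chi_L(z)=\sum_n\Phi_n\big((L+z)/N,\,L\big)-C(L).$$

Assign the vectors $(L+z_m)/N$ to the consumers in each of the $N$ cyclic orders. Summing the budget identities gives

$$\sum\nolimits_m\chi_L(z_m)=0.\tag{19}$$

Averaging the deviations and using the triangle inequality shows that one of these $N$ profiles satisfies

$$C(L)\,D(q;\pi^\circ)\ge\frac1N\sum_m\big|\chi_L(z_m)-\pi^\circ(L)\cdot z_m\big|.\tag{20}$$

If $D$ is unbounded, there is nothing to prove. Otherwise (20), applied to $(z,-z,0,\dots,0)$, shows that $\chi_L$ is bounded.

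By (19), $\chi_L(0)=0$ and $\chi_L$ is odd. Since $N\ge3$, (19) also gives $\chi_L(z+z')=\chi_L(z)+\chi_L(z')$ whenever $z,z',z+z'\in\mathcal Z$. A bounded additive function on a convex symmetric neighborhood of the origin is linear. Hence $\chi_L(z)=\psi(L)\cdot z$ for some vector $\psi(L)$.

*Step 2: The constraint imposed by efficiency.* Let $d=e_{h+1}-e_h$. Suppose that $L$ and $L'=L+sd$ lie in $I^H$, and that $L$ minimizes $C$ on the segment between them. Suppose also that $z$ and $z'=z+(N-1)sd$ lie in $\mathcal Z$.

Let consumer $n$ choose on the segment from $(L+z)/N$ to

$$(L+z)/N+sd=(L'+z')/N.$$

This segment is a set of the form (1). Fix every other consumer at $(L-z/(N-1))/N$. The first endpoint is optimal, so it is an NE, and the bill of consumer $n$ there is at most the bill at the second endpoint. Summing these inequalities over $n$ gives

$$C(L)+\psi(L)\cdot z\le C(L')+\psi(L')\cdot z'.\tag{21}$$

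*Step 3: Price gaps grow at most exponentially.* Fix $h<H$. Starting from $\hat L$, move load from slot $h+1$ to slot $h$ until their marginal costs meet. They meet strictly between $\hat x_h$ and $\hat x_{h+1}$, so both loads are then interior to $I$. The amount moved is some $T\le M\eta/2$.

Write

$$L(t)=\hat L-(T-t)d,\qquad W(t)=C(L(t)),\qquad g(t)=\psi(L(t))\cdot d.$$

The function $W$ is convex, with $W'(0)=0$ and $W(T)-W(0)\le\eta T\le M\eta^2/2$.

For small $s>0$, apply (21) from $L(0)$ to $L(-s)$, with $z=(N-1)sd$ and $z'=0$. This gives

$$(N-1)s\,g(0)\le W(-s)-W(0)=O(s^2).$$

Hence $g(0)\le0$.

Next let $0\le t<t+s\le T$ with $s\le\mu/(2N)$. Applying (21) with $z=-\mu d$ gives

$$\big(\mu-(N-1)s\big)\,g(t+s)\le\mu g(t)+W(t+s)-W(t).$$

With $g^+=\max\{g,0\}$, it follows that

$$g^+(t+s)\le2g^+(t)+\frac2\mu\big[W(t+s)-W(t)\big].$$

Divide $[0,T]$ into $\ell=\lceil2NT/\mu\rceil$ equal steps. The choice of $\eta$ gives $\ell\le1+\frac12\ln N$, so $2^\ell\le2\sqrt N$. Therefore

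$$g(T)\le\frac{2^\ell}\mu\big[W(T)-W(0)\big]\le\frac{\sqrt NM\eta^2}\mu\le\frac\eta{2M}\cdot\frac{\ln N}{\sqrt N}\le\frac\eta{2M}.$$

*Step 4: Accumulation over the slots.* Let $v=\pi^\circ(\hat L)-\psi(\hat L)$. By (5) and Step 3, $v_{h+1}-v_h\ge\eta/(2M)$ for every $h<H$.

Let $z$ equal $-\mu$ on the first $\lfloor H/2\rfloor$ slots, $\mu$ on the last $\lfloor H/2\rfloor$ slots, and zero on any remaining slot. Then

$$v\cdot z\ge\mu\lfloor H/2\rfloor\lceil H/2\rceil\frac\eta{2M}\ge\frac{\mu H^2\eta}{10M}.$$

Apply (20) at $\hat L$ with $\lfloor N/2\rfloor$ copies each of $z$ and $-z$, and one zero vector if $N$ is odd. Since $2\lfloor N/2\rfloor/N\ge2/3$ and $C(\hat L)\le MH$, some admissible profile has

$$D(q;\pi^\circ)\ge\frac{\mu H\eta}{15M^2}=\frac\mu{15M^2}\min\Big\{\eta_0,\ \frac{\mu H\ln N}{2M^2N}\Big\}.$$

This proves the proposition. ∎

### F. Proof of Proposition 4

1) By strong convexity, an update $\Delta q_n$ lowers $C$ by at least $\|\Delta q_n\|_2^2/(2M)$. The updates therefore tend to zero. If a subsequence of iterates converges to $\bar q$, so do the following $N$ iterates along that subsequence. Passing to the limit in each consumer's optimality condition shows that $\bar q$ is optimal, and hence an NE. The optimal load is unique because $C$ is strictly convex, so the load converges.

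2) Merge the coalition into one consumer, whose feasible set is the Minkowski sum of its members' sets. Conditions (2) are preserved, and the new share is at most $\epsilon$. The tariff is unchanged, and the merged bill is the sum of the members' bills. The given NE is optimal in the merged instance, so by Proposition 1 it is an NE there as well.

3) Let $\mathcal S$ be the set of slots with the largest load at an NE. Since the NE is optimal and the costs are identical, no consumer can transfer energy out of $\mathcal S$. Apply (E) to the indicator vector of $\mathcal S$. It shows that every feasible profile puts at least as much total load on $\mathcal S$, and hence has at least the same peak. ∎
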